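\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\len}{\mathrm{len}}

\title{A Model-Free Algorithm for MDPs with Peak Constraints\\ that is Minimax Optimal up to Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a peak Constrained Markov Decision Process (PCMDP), the constraints must hold at every epoch with probability one. This paper considers an unknown episodic PCMDP with $S$ states, $A$ actions, horizon $H$ and $I$ constraints, which is only assumed to be feasible. We propose a model-free algorithm that, with probability $1-p$, returns a deterministic policy whose value is at most $\epsilon$ below the optimum and whose probability of violating any constraint is at most $\delta$. For $\epsilon\le 1/\log^2(eH)$, and unless $\epsilon p$ is exponentially small in $(HSA)^{1/3}$, it uses
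\[
O\Big(\frac{H^3SA\log(1/p)}{\epsilon^2}+\frac{HSA}{\delta}\Big)
\]
episodes, with no hidden logarithmic factor. We prove a matching lower bound. For the PAC criterion of Bai, Aggarwal and Gattami, this replaces $\widetilde O(I^2H^6SA/\epsilon^2)$ by $\Theta(H^3SA\log(1/p)/\epsilon^2+IH^2SA/\epsilon)$. To our knowledge, no model-free algorithm was known to be optimal up to constants, even without constraints.
\end{abstract}

\section{Introduction}

A transmitter may never exceed its power limit, and a scheduler may never miss a hard deadline. Such requirements apply at each epoch and not on average, and are called peak constraints. When the dynamics are unknown, a reinforcement learning (RL) agent has to learn both which actions pay well and which actions lead to a violation, possibly many epochs later. A model-free agent must do so without storing an estimate of the transition kernel.

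\citet{bai} gave a probably approximately correct (PAC) analysis of this problem. Their main theorem states that penalized Q-learning, run for $K=O(I^2H^6SA\log(SAHK/p)/\epsilon^2)$ episodes, yields a mixture of $K$ policies whose suboptimality and expected total violation are at most $\epsilon$.\footnote{Their proof treats a Slater margin, which is at most $\epsilon/(6HI)$, as a constant. We compare with the bound as stated and use none of their lemmas.} They also conjectured that a deterministic policy cannot attain the optimal convergence rate. Even for unconstrained MDPs, the optimal sample complexity was attained up to constants only recently, by a model-based algorithm and for $\epsilon\le 1/(S\log^2(eHSA))$ \citep{zamir}.

\medskip\noindent{\bf Contributions:} We separate the reward tolerance $\epsilon$ from the violation tolerance $\delta$. In the regime stated in the abstract, we show that the minimax number of episodes is $\Theta(H^3SA\log(1/p)/\epsilon^2+HSA/\delta)$ (Theorems \ref{thm:upper} and \ref{thm:lower}). Thus the cost of peak constraints is additive, linear in $1/\delta$, and independent of $I$. The upper bound is attained by a model-free algorithm with a deterministic output, so the conjecture above is false for sample complexity. Without constraints, our bound improves on that of \citet{zamir} in two ways: no model is stored, and the range of optimality widens to $\epsilon\le1/\log^2(eH)$, which does not depend on $S$ or $A$.

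The algorithm reduces the PCMDP to a sequence of cost minimization problems, each of which needs to be solved only up to a constant factor. These are solved by a Q-learning rule that averages on a logarithmic scale. The rule has a pathwise guarantee, so no union bound over states and actions is needed. A constraint that is discovered late can lower the value estimates by a large amount, and the reduction counts such a drop as progress.

\section{Related Work}

\noindent\textbf{Constrained Markov Decision Processes (CMDP)}: Most work constrains expected cumulative costs. In that setting, \citet{wei} give a model-free algorithm with $\widetilde O(K^{4/5})$ regret under Slater's condition. \citet{liu} obtain a sample complexity of $\widetilde O(H^3SA/\epsilon^2)$ with a model-based method, when both the suboptimality and the violation may be $\epsilon$. The violation tolerance enters that bound quadratically.

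\medskip\noindent\textbf{Reinforcement Learning with Peak Constraints}: \citet{castellano} learn almost-sure constraints by propagating a barrier backwards from observed violations. The blocking rule in our algorithm is theirs. \citet{xiong} and \citet{zuo} combine similar elimination rules with model-based planning and bound regret and step-wise violation. \citet{xiong} also prove the reward-free PAC bound $\widetilde O((H^4SA/\epsilon^2+H^2S^2A/\epsilon)(S+\log(1/p)))$. These two papers allow noisy costs. We follow \citet{bai}, where the constraint values are observed exactly.

\medskip\noindent\textbf{Model-Free Reinforcement Learning}: \citet{jin} proved regret bounds for Q-learning, and we use their observation that a relative error of order $1/H$ per epoch is affordable. Variance reduction around a reference function \citep{sidford} gives online regret that is optimal up to logarithmic factors after a burn-in \citep{zhang,li}. Our split into a reference and a correction, and our use of batched updates, descend from these works. With a generative model, \citet{chen} repeatedly halve the error of an optimistic reference and use its Bellman inequality to control the variance. Our outer loop has a similar form.

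\medskip\noindent\textbf{Bounds without Logarithmic Factors}: Let $L=\log(1/p)$. The lower bound $\Omega(H^3SAL/\epsilon^2)$ for unconstrained MDPs is due to \citet{domingues}. The closest upper bound is that of \citet[Corollary to their main theorem]{zamir}, which for $p\le1/2$ reads
\begin{equation}\label{eq:zamir}
O\Big(\frac{H^3SAL}{\epsilon^2}+\frac{H^2L^2}{\epsilon^2}+H^3S^3AL\log^4(eHSA)\Big).
\end{equation}
Building on MOSS \citep{audibert}, they allow optimism to fail and weight the failures by an occupancy measure. We use this idea as well. Our bonus, which is inversely proportional to the visit count and needs no variance estimate, is that of \citet{lee}.

\section{Problem Formulation and Assumptions}

An episodic PCMDP has $S$ states, $A$ actions, $H$ epochs and a fixed initial state $s_1$. A random initial state can be modeled by one extra epoch. We write $x=(h,s,a)$ for an epoch--state--action triple and $M=HSA$ for the number of triples. On visiting $x$, the agent observes a reward $r(x)$, constraint values $f_1(x),\dots,f_I(x)$, and a next state drawn from $\PP_h(\cdot|s,a)$. The functions $r,f_i$ are deterministic. They and the kernels are unknown. For a family of functions $U=(U_h)$ we put $\PP_xU=\sum_{s'}\PP_h(s'|s,a)U_{h+1}(s')$. Along a trajectory, $x_h=(h,s_h,a_h)$. Logarithms are natural and $[z]_+=\max\{z,0\}$.

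A triple is \emph{unsafe} if $f_i(x)<0$ for some $i$. An episode is \emph{violating} if it visits an unsafe triple. The value and the \emph{risk} of a policy are
\[
V^\pi=\E_\pi\sum_{h=1}^Hr(x_h),\qquad \rho(\pi)={\Pr}_\pi(\text{the episode is violating}).
\]
The problem is
\[
\textbf{PCMDP:}\qquad V^*=\max_\pi V^\pi\quad\text{s.t.}\quad\rho(\pi)=0 .
\]

\begin{assumption}[Boundedness]\label{as:b}
$0\le r(x)\le1$ and $|f_i(x)|\le1$ for all $x$ and $i$.
\end{assumption}
\begin{assumption}[Feasibility]\label{as:f}
Some policy has $\rho(\pi)=0$.
\end{assumption}

No feasible policy is known to the agent, and there may be states from which a violation cannot be avoided. The feasible occupancy measures form a polytope, so an optimal policy $\pi^*$ exists. We fix one and let $q^*(x)$ be the probability that it visits $x$. Then $\sum_xq^*(x)=H$.

\begin{definition}
An algorithm is $(\epsilon,\delta,p)$-PAC with budget $K$ if, on every PCMDP satisfying Assumptions \ref{as:b} and \ref{as:f}, it plays at most $K$ episodes almost surely and returns $\hat\pi$ such that, with probability at least $1-p$,
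\[
V^{\hat\pi}\ge V^*-\epsilon\qquad\text{and}\qquad\rho(\hat\pi)\le\delta .
\]
\end{definition}

\begin{remark}\label{rem:crit}
The $(\epsilon,p)$-PAC criterion of \citet{bai} replaces $\rho(\hat\pi)\le\delta$ by
\begin{equation}\label{eq:viol}
\sum_{h=1}^H\sum_{i=1}^I\E_{\hat\pi}[-f_i(x_h)]_+\le\epsilon .
\end{equation}
The left side is at most $HI\rho(\hat\pi)$, so our criterion with $\delta=\epsilon/(HI)$ implies theirs.
\end{remark}

\section{Proposed Algorithm}

The algorithm works with the rewards $r/H$. It keeps a \emph{reference} $U$, with $U_h(s)\in[0,1]$ and $U_{H+1}=0$, and a set $\cB$ of \emph{blocked} triples. Given $U$, define for $x=(h,s,a)$
\begin{equation}\label{eq:gap}
\Delta(x)=U_h(s)-r(x)/H-\PP_xU,\qquad\sigma^2(x)=\PP_x(U^2)-(\PP_xU)^2 .
\end{equation}
Maximizing the reward is the same as minimizing the total cost $\sum_h\Delta(x_h)$ in expectation, by potential-based shaping \citep{ng}. The algorithm runs in rounds. A round with scale $\theta$ either finds a policy of cost $O(\theta)$ and small risk, or lowers $U_1(s_1)$ by at least $\theta$. In both cases, the upper bound on the gap between $U_1(s_1)$ and the value of the stored policy shrinks by a constant factor.

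Let $\kappa=5000$, $\Gamma_j=\frac{\epsilon}{2H}(1-1/\kappa)^{-j}$ and $J=\min\{j:\Gamma_j\ge2\}$. The rounds are numbered $j=J,\dots,1$, and round $j$ uses
\begin{equation}\label{eq:par}
\begin{gathered}
\theta=\frac{\Gamma_j}{\kappa},\qquad\gamma=\frac{\Gamma_0}{\kappa j^2},\qquad m=\Big\lceil\log\frac{20j^2}{p}\Big\rceil,\qquad b=\frac m\gamma,\qquad\lambda=\log\frac H\gamma,\\
\ell=m+\lambda,\qquad\zeta=\min\{\delta,\theta^2\},\qquad n_0=\frac{3M(b+H\ell\lambda)}{\theta},\qquad t_0=\Big\lceil\frac{16m}{\zeta}\Big\rceil .
\end{gathered}
\end{equation}
We attach the subscript $j$ only when several rounds are involved. For $\epsilon\le H$ we have $\gamma\le\theta\le1/4$ and $2\le\lambda\le\ell$. Put $\chi=1-\frac1{2H}$.

Within a round, the algorithm learns a correction $D$, which estimates the least cost-to-go from below. It keeps a table $c(x)$ that estimates $[\Delta(x)]_+$ and a table $g(x)$ that estimates $\log(1+\PP_xD)$. With $\min\emptyset=\infty$ and $D_{H+1}=0$, it sets
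\begin{equation}\label{eq:D}
Q(x)=c(x)+e^{g(x)}-1,\qquad D_h(s)=\min\Big\{U_h(s),\ \min_{a:(h,s,a)\notin\cB}Q(h,s,a)\Big\}.
\end{equation}
The \emph{greedy policy} takes the first unblocked action that minimizes $Q(h,s,\cdot)$. If every action at $(h,s)$ is blocked, it takes action $1$.

\begin{algorithm}[ht]
\caption{Reference Refinement}\label{alg:outer}
\begin{algorithmic}[1]
\State $U_h(s)\gets(H-h+1)/H$ for all $h,s$; $\cB\gets\emptyset$; $\hat\pi\gets$ any deterministic policy
\For{$j=J,\dots,1$}
\State Run Algorithm \ref{alg:inner} with the parameters \eqref{eq:par}. It plays $\pi^1,\dots,\pi^n$, enlarges $\cB$ and returns $D$.
\If{$D_1(s_1)<\theta$}
\For{each of $2m$ independent uniform draws $\pi$ from $\pi^1,\dots,\pi^n$}
\State Play $\pi$ for $t_0$ episodes, abandoning it once more than $\zeta t_0/2$ are violating.
\If{$\pi$ was not abandoned and its mean return is at least $H(U_1(s_1)-4001\theta)$}
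\State Accept $\pi$ and set $\hat\pi\gets\pi$.
\EndIf
\EndFor
\EndIf
\State $U\gets U-D$
\EndFor
\State \Return $\hat\pi$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Logarithmic Q-Learning with Blocking}\label{alg:inner}
\begin{algorithmic}[1]
\State $N,\Sigma,c,g,\len,\mass\gets0$ and $w\gets1$ at every triple; $n\gets0$; $\nu\gets0$; compute $D$ by \eqref{eq:D}
\While{$D_1(s_1)<\theta$ and $n<n_0+64(\nu+m)/\zeta$}
\State $n\gets n+1$. Play the greedy policy $\pi^n$ for one episode. If it is violating, $\nu\gets\nu+1$.
\State $\tau\gets\min\{h\le H+1:D_h(s_h)=U_h(s_h)\}$
\For{$h=1,\dots,\tau-1$, with $x=x_h$}
\State $N(x)\gets N(x)+1$; \ $\Sigma(x)\gets\Sigma(x)+U_h(s_h)-r(x)/H-U_{h+1}(s_{h+1})$
\State $c(x)\gets\max\{c(x),(\Sigma(x)-b)/N(x)\}$
\State $\len(x)\gets\len(x)+1$; \ $\mass(x)\gets\mass(x)+\log(1+D_{h+1}(s_{h+1}))$
\If{$\mass(x)\ge2H(\ell+2\log w(x))$}
\State $g(x)\gets\max\{g(x),\chi\,\mass(x)/\len(x)\}$
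\State $\len(x),\mass(x)\gets0$; \ $w(x)\gets w(x)+1$
\EndIf
\EndFor
\For{$h=1,\dots,H$}
\State Add $x_h$ to $\cB$ if it is unsafe, or if $h<H$ and all actions at $(h+1,s_{h+1})$ are blocked.
\EndFor
\State Recompute $D$ by \eqref{eq:D}.
\EndWhile
\State \Return $D$
\end{algorithmic}
\end{algorithm}

We call the episodes of Algorithm \ref{alg:inner} \emph{learning episodes}, and the visits with $h<\tau$ \emph{recorded}. The recorded visits to $x$ are divided into \emph{windows} $w=1,2,\dots$, and a window closes when its mass reaches the threshold in line 9. A superscript $k$ denotes a table at the start of the $k$th learning episode of a round. Since $c$, $g$ and $\cB$ only grow, $D^k$ is nondecreasing in $k$. Also $0\le D\le U$, so $U-D$ is again a reference.

The policies $\pi^1,\dots,\pi^n$ are not all stored. Each of $2m$ slots is overwritten by $\pi^k$ independently with probability $1/k$, which produces the required draws. The next lemma gives the two properties of blocking that we need.

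\begin{lemma}\label{lem:block}
Almost surely, no triple with $q^*(x)>0$ is ever blocked, and at most $M$ learning episodes are violating over all rounds.
\end{lemma}
\begin{proof}
Suppose that $x=(h,s,a)$ is the first triple with $q^*(x)>0$ to be blocked. It is not unsafe, since $\rho(\pi^*)=0$. So $h<H$, and all actions were already blocked at an observed successor $(h+1,s')$. Almost surely $\PP_h(s'|s,a)>0$, and then $q^*(h+1,s',a')>0$ for some $a'$. This contradicts the choice of $x$.

In a violating learning episode, let $h$ be the first epoch at which $x_h$ is unsafe or already blocked. If $x_h$ is not yet blocked, it is added to $\cB$. Otherwise all actions at $(h,s_h)$ are blocked, because the greedy policy chose a blocked one. The first part then gives $h>1$, and the unblocked triple $x_{h-1}$ is added to $\cB$. So every violating learning episode enlarges $\cB$.
\end{proof}

\section{PAC Analysis}

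We first relate the reference to $V^*$ and show that a round nearly preserves this relation. We then bound the cost of the policies played in a round and analyze the test. The main theorem follows by combining the rounds.

Lemmas \ref{lem:deficit}--\ref{lem:test} concern a single round, and their probabilities are conditional on the history before it. Whether a visit is recorded is determined before its next state is drawn. We may therefore draw in advance, for each $x$, an i.i.d.\ sequence of next states to be used at its recorded visits. Let $\Sigma_i(x)$ be the resulting value of $\Sigma(x)$ after $i$ such visits, defined for all $i\ge0$. Its increments are i.i.d.\ with mean $\Delta(x)$ and variance $\sigma^2(x)$, and they lie within $1$ of their mean. We write $\E_k$ for expectation given the observations before learning episode $k$, and $\|X\|_m=(\E|X|^m)^{1/m}$. By Markov's inequality,
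\begin{equation}\label{eq:markov}
\Pr(X>e\|X\|_m)\le e^{-m}.
\end{equation}

The reference need not be optimistic. We measure its failure to be so by the \emph{deficit}
\[
d(U)=\sum_xq^*(x)[-\Delta(x)]_+ .
\]
The following lemma is a version of the usual total variance argument \citep{azar}.

\begin{lemma}\label{lem:var}
Fix a policy. Let $\tau\in\{1,\dots,H+1\}$ be a random epoch such that $\{\tau>h\}$ is determined by the trajectory up to $s_h$. Then
\begin{align}
U_1(s_1)&=\E\Big[\sum_{h<\tau}\big(r(x_h)/H+\Delta(x_h)\big)+U_\tau(s_\tau)\Big],\label{eq:id}\\
\E\sum_{h<\tau}\sigma^2(x_h)&\le2\,\E\Big[\sum_{h<\tau}\big(r(x_h)/H+[\Delta(x_h)]_+\big)+U_\tau(s_\tau)\Big].\label{eq:var}
\end{align}
In particular,
\begin{equation}\label{eq:star}
V^*/H\le U_1(s_1)+d(U),\qquad\sum_xq^*(x)\sigma^2(x)\le2+2d(U).
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{eq:id} follows by telescoping \eqref{eq:gap}. Since $U$ takes values in $[0,1]$, we have $U_h(s)^2-(\PP_xU)^2\le2[U_h(s)-\PP_xU]_+$. Hence
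\[
\sigma^2(x)\le\big(\PP_x(U^2)-U_h(s)^2\big)+2\big(r(x)/H+[\Delta(x)]_+\big).
\]
The expected sum of the first terms over $h<\tau$ is $\E U_\tau(s_\tau)^2-U_1(s_1)^2\le\E U_\tau(s_\tau)$. This proves \eqref{eq:var}. For \eqref{eq:star}, take the policy $\pi^*$ and $\tau=H+1$, and use $[\Delta]_+=\Delta+[-\Delta]_+$.
\end{proof}

The next lemma shows that the deficit grows slowly. Its bound does not involve $S$ or $A$.

\begin{lemma}\label{lem:deficit}
If $d(U)\le1$, then with probability at least $1-2e^{-m}$ the returned $D$ satisfies $d(U-D)\le d(U)+24\gamma$.
\end{lemma}
\begin{proof}
Let $Y(x)=\sup_{i\ge1}[(\Sigma_i(x)-b)/i-\Delta(x)]_+$. Then $c(x)\le[\Delta(x)]_++Y(x)$ throughout the round. If $\sigma(x)=0$, then $Y(x)=0$. Otherwise, Lemma \ref{lem:line} gives $\Pr(Y(x)>t\sigma^2(x))\le(1+t)^{-b}$ for $t>0$. Since $b\ge2m$,
\[
\E\Big(\frac{Y(x)}{\sigma^2(x)}\Big)^m\le\int_0^\infty\frac{mt^{m-1}}{(1+t)^b}\,dt=\frac{m!}{(b-1)\cdots(b-m)}\le\Big(\frac{2m}b\Big)^m=(2\gamma)^m .
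\]
Minkowski's inequality and \eqref{eq:star} give $\|\sum_xq^*(x)Y(x)\|_m\le8\gamma$. By \eqref{eq:markov}, with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:Y}
\sum_xq^*(x)Y(x)\le22\gamma .
\end{equation}

Let $F_x$ be the event that $g(x)>\log(1+\PP_xD)$ at the end of the round. Fix $x=(h,s,a)$ and a window index $w$. Consider the running product of the factors
\[
\frac{1+D^k_{h+1}(s^k_{h+1})}{1+\PP_xD^k}
\]
over the episodes $k$ that contain a recorded visit to $x$ in window $w$. Membership in the window is known before the transition, so this product is a nonnegative martingale starting at $1$. By Ville's inequality it stays below $e^\ell w^2$, except with probability $e^{-\ell}w^{-2}$. Suppose it does so and the window closes. The final $D$ dominates each $D^k$, so the closing rule gives
\[
\chi\,\mass\le\mass-(\ell+2\log w)\le\len\cdot\log(1+\PP_xD).
\]
This window therefore does not cause $F_x$. Summing over $w$ gives $\Pr(F_x)\le2e^{-\ell}=2\gamma e^{-m}/H$. By Markov's inequality, with probability at least $1-e^{-m}$,
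\begin{equation}\label{eq:F}
\sum_xq^*(x)\one\{F_x\}\le2\gamma .
\end{equation}

The reference $U-D$ has the costs $\Delta'(x)=\Delta(x)-D_h(s)+\PP_xD$. Let $q^*(x)>0$. By Lemma \ref{lem:block}, $x$ is unblocked, so $D_h(s)\le c(x)+e^{g(x)}-1$. Outside $F_x$ this gives
\[
\Delta'(x)\ge\Delta(x)-c(x)\ge-[-\Delta(x)]_+-Y(x).
\]
On $F_x$ we still have $\Delta'(x)\ge\Delta(x)-1$. Hence $[-\Delta'(x)]_+\le[-\Delta(x)]_++Y(x)+\one\{F_x\}$, and \eqref{eq:Y} and \eqref{eq:F} finish the proof.
\end{proof}

The table $g$ is built from old values of $D$, so it lags behind. The following bound on the lag holds on every sample path.

\begin{lemma}\label{lem:lag}
Suppose that $x$ has $N$ recorded visits in a round. Let $y_i$ be the amount added to $\mass(x)$ at the $i$th visit, and let $g_i$ be the value of $g(x)$ just before it. Then
\[
\sum_{i=1}^Ng_i\ge\chi\sum_{i=1}^Ny_i-14H\ell\lambda-\frac{9\gamma N}H .
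\]
\end{lemma}
\begin{proof}
Put $v=N/(2H\ell)$. As $0\le y_i\le1$, at most $v$ windows close. So every window, including the one that is still open, has mass at most $W=2H(\ell+2\log(1+v))+1$.

Let $\alpha_w$ be the largest ratio $\mass/\len$ among the first $w$ closed windows, with $\alpha_0=0$. During window $w$ we have $g_i=\chi\alpha_{w-1}$. Therefore
\[
\chi\sum_iy_i-\sum_ig_i=\chi\sum_we_w,\qquad e_w=\mass_w-\len_w\,\alpha_{w-1}.
\]
For the first window and for the open window, $e_w\le W$. For any other window,
\[
e_w\le\mass_w\Big(1-\frac{\alpha_{w-1}}{\alpha_w}\Big)\le W\log\frac{\alpha_w}{\alpha_{w-1}},
\]
because $\len_w\ge\mass_w/\alpha_w$. Each closed window has $1/v\le\alpha_w\le1$, so the logarithms telescope to at most $\log(1+v)$. Thus $\sum_we_w\le W(2+\log(1+v))$.

Let $u=\log(1+\gamma v/H)$. Then $\log(1+v)\le\lambda+u$ and $\max\{u,u^2\}\le\gamma v/H$. Using $2\le\lambda\le\ell$,
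\[
W(2+\log(1+v))\le H(7\ell+4u)(2\lambda+u)\le14H\ell\lambda+17\ell\gamma v\le14H\ell\lambda+9\gamma N/H.\qedhere
\]
\end{proof}

We can now bound the cost of the policies that a round plays.

\begin{lemma}\label{lem:round}
With probability at least $1-2e^{-m}$, the $n$ learning episodes of a round satisfy
\[
\sum_{k=1}^n\big[U_1(s_1)-V^{\pi^k}/H\big]_+\le644n\theta+900M(b+H\ell\lambda).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: estimated costs.} Let $\tau_k$ be the value of $\tau$ in episode $k$. Define
\begin{align*}
Z_h&=\sum_{k\le n}\one\{h\le\tau_k\}\log(1+D^k_h(s^k_h)),\\
C_h&=\sum_{k\le n}\Big(\one\{h<\tau_k\}c^k(x^k_h)+\one\{h=\tau_k\}U_h(s^k_h)\Big),\qquad C=\sum_{h=1}^HC_h .
\end{align*}
Let $h<\tau_k$, and abbreviate $c=c^k(x_h^k)$ and $g=g^k(x^k_h)$. By \eqref{eq:D} and the greedy choice, $1+D^k_h(s^k_h)=c+e^g\le2$. Since $\log(1+z)\ge z/(1+z)$ for $z\ge0$,
\[
\log(1+D_h^k(s^k_h))\ge g+\frac{c}{c+e^g}\ge g+\frac c2 .
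\]
If $h=\tau_k$, then $\log(1+D^k_h(s^k_h))\ge U_h(s^k_h)/2$. There are at most $n$ recorded visits at epoch $h$, and their mass increments add up to $Z_{h+1}$. Summing Lemma \ref{lem:lag} over the $SA$ triples of epoch $h$ therefore gives
\[
Z_h\ge\tfrac12C_h+\chi Z_{h+1}-14SAH\ell\lambda-9\gamma n/H .
\]
We have $Z_{H+1}=0$ and $\frac12\le\chi^{h-1}\le1$. The loop condition gives $Z_1\le n\theta$. Unrolling the recursion and using $\gamma\le\theta$, we obtain
\begin{equation}\label{eq:C}
C\le40n\theta+56MH\ell\lambda .
\end{equation}

\emph{Step 2: true costs of heavy triples.} Call $x$ \emph{heavy} if $\Delta(x)>\theta\sigma^2(x)$. For heavy $x$, let $R(x)=\sup_{i\ge0}(i\Delta(x)/2-\Sigma_i(x))$. If $R(x)>z$, then $i\Delta(x)-\Sigma_i(x)\ge z+i\theta\sigma^2(x)/2$ for some $i$. Lemma \ref{lem:line} with $t=\theta/2$ gives
\[
\Pr(R(x)>z)\le(1+\theta/2)^{-z}\le e^{-\theta z/3}\qquad(z>0).
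\]
Hence $\|R(x)\|_m\le3m/\theta\le3b$. By Minkowski's inequality and \eqref{eq:markov}, $\sum_{x\text{ heavy}}R(x)\le9Mb$ with probability at least $1-e^{-m}$.

After $i\ge1$ recorded visits to a heavy $x$, we have $c(x)\ge\Delta(x)/2-(b+R(x))/i$. So $c(x)\ge\Delta(x)/4$ just before all but at most $4(b+R(x))/\Delta(x)+1$ of the recorded visits. Define
\[
X_k=\sum_{h<\tau_k}\Delta(x^k_h)\one\{x^k_h\text{ is heavy}\}+U_{\tau_k}(s^k_{\tau_k}).
\]
As $\Delta\le1$ and $U_{H+1}=0$, we have $X_k\in[0,H]$. On the event above,
\begin{equation}\label{eq:X}
\sum_{k\le n}X_k\le4C+\sum_{x\text{ heavy}}(4b+4R(x)+1)\le4C+41Mb .
\end{equation}

\emph{Step 3: the remaining triples.} Let $G_k=\E_k[\sum_{h<\tau_k}[\Delta(x^k_h)]_++U_{\tau_k}(s^k_{\tau_k})]$. By \eqref{eq:id} and $r\ge0$, we have $[U_1(s_1)-V^{\pi^k}/H]_+\le G_k$. A triple that is not heavy has $[\Delta]_+\le\theta\sigma^2$, so \eqref{eq:var} gives $G_k\le\E_kX_k+\theta(2+2G_k)$. Since $\theta\le1/4$, this implies $G_k\le2\E_kX_k+4\theta$. By Lemma \ref{lem:mult}, except with a further probability $e^{-m}$,
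\[
\sum_{k\le n}G_k\le4\sum_{k\le n}X_k+4Hm+4n\theta .
\]
By \eqref{eq:C}, \eqref{eq:X} and $Hm\le Mb$, the right side is at most $644n\theta+896MH\ell\lambda+168Mb$.
\end{proof}

The last lemma passes from these averages to a single policy, by the standard method of sampling and testing.

\begin{lemma}\label{lem:test}
With probability at least $1-7e^{-m}$, the following holds. If the returned $D$ has $D_1(s_1)<\theta$, then some policy is accepted in the round, and every accepted policy $\pi$ satisfies
\[
U_1(s_1)-V^\pi/H\le4002\theta,\qquad\rho(\pi)\le\zeta .
\]
\end{lemma}
\begin{proof}
Lemma \ref{lem:mult}, applied to the indicators of violating episodes, gives $\sum_{k\le n}\rho(\pi^k)\le2\nu+2m$ except with probability $e^{-m}$. Assume this and the conclusion of Lemma \ref{lem:round}. If $D_1(s_1)<\theta$ on exit, then $n\ge n_0+64(\nu+m)/\zeta$. Hence
\[
\frac1n\sum_{k\le n}\big[U_1(s_1)-V^{\pi^k}/H\big]_+\le1000\theta,\qquad\frac1n\sum_{k\le n}\rho(\pi^k)\le\frac\zeta{32}.
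\]
Call $\pi$ \emph{good} if $U_1(s_1)-V^{\pi}/H\le4000\theta$ and $\rho(\pi)\le\zeta/8$. Each condition fails for at most a quarter of the indices $k$. So one of the $2m$ draws is good, except with probability $4^{-m}\le e^{-m}$.

Fix a drawn policy $\pi$ and imagine that all $t_0$ test episodes are played. By Hoeffding's inequality, the mean return is within $H\theta$ of $V^\pi$ except with probability $2e^{-2t_0\theta^2}\le2e^{-2m}$. If $\rho(\pi)>\zeta$, the Chernoff bound shows that $\pi$ is abandoned except with probability $e^{-\zeta t_0/8}\le e^{-2m}$. If $\rho(\pi)\le\zeta/8$, it is abandoned with probability at most $\exp((e-1)\zeta t_0/8-\zeta t_0/2)\le e^{-2m}$.

Over all draws, these exceptions have probability at most $6me^{-2m}\le3e^{-m}$. Outside them, every good draw is accepted, and every accepted draw satisfies the stated bounds.
\end{proof}

Together, these lemmas give the main result. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

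\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,H]$, $\delta\in(0,1]$ and $p\in(0,1/2]$. Put $L=\log(1/p)$ and $\iota=\log(2H/(\epsilon p))$. Algorithm \ref{alg:outer} returns a deterministic Markov policy and is $(\epsilon,\delta,p)$-PAC with budget
\begin{equation}\label{eq:main}
K=O\Big(\frac{H^3SAL}{\epsilon^2}+\frac{HSA}{\delta}+H^3SAL\log^4(eH)+\frac{H^2L^2}{\epsilon^2}+\frac{\iota^3}{\delta}\Big).
\end{equation}
Almost surely, at most $HSA+O(\iota^3)$ of its episodes are violating. It stores $O(HSA)$ numbers and $O(\log(\iota/p))$ deterministic policies. In particular, if
\begin{equation}\label{eq:regime}
\epsilon\le1/\log^2(eH)\qquad\text{and}\qquad\iota^3\le HSA,
\end{equation}
then $K=O(H^3SA\log(1/p)/\epsilon^2+HSA/\delta)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\begin{remark}
For an unconstrained MDP, take $\delta=1$. Then $\zeta=\theta^2$ in every round, and the two terms in $1/\delta$ do not arise in the proof. What remains is \eqref{eq:zamir} with $S^3\log^4(eHSA)$ replaced by $S\log^4(eH)$, attained without a model.
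\end{remark}

The second theorem shows that both leading terms are necessary. Its first term is the bound of \citet{domingues}. We include a proof because their rewards depend on the epoch, while those in the model of \citet{bai} do not.

\begin{theorem}\label{thm:lower}
Let $S\ge8$, $A\ge2$, $I\ge1$, $H\ge4\log_2S$, $\epsilon\le H/24$, $\delta\le1/6$ and $p\le1/16$. Every $(\epsilon,\delta,p)$-PAC algorithm has budget
\[
K=\Omega\Big(\frac{H^3SA\log(1/p)}{\epsilon^2}+\frac{HSA}\delta\Big).
\]
If the requirement $\rho(\hat\pi)\le\delta$ is replaced by \eqref{eq:viol}, the second term becomes $IH^2SA/\epsilon$. Both bounds hold even if the memory is unlimited, the output is randomized and history dependent, and $r,f_i$ are known and independent of $h$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
Assume \eqref{eq:regime} and the conditions of Theorem \ref{thm:lower}. By Remark \ref{rem:crit}, the minimax number of episodes for the $(\epsilon,p)$-PAC criterion of \citet{bai} is
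\[
\Theta\Big(\frac{H^3SA\log(1/p)}{\epsilon^2}+\frac{IH^2SA}{\epsilon}\Big).
\]
The upper bound has a deterministic output and the lower bound allows mixtures. So randomizing the output saves at most a constant factor. We make no claim about the related question of the regret of the policies played during learning.
\end{remark}

\section{Conclusion}

We determined the sample complexity of learning with peak constraints up to a universal constant in the regime \eqref{eq:regime}, and attained it with a model-free algorithm that returns a deterministic policy. The constants are very large and have not been optimized, so the result concerns the order of the sample complexity and not practical performance. We do not know whether the last three terms of \eqref{eq:main} can be removed. Noisy constraint observations are also not covered.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

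Call a round \emph{successful} if the implications stated in Lemmas \ref{lem:deficit} and \ref{lem:test} both hold for it. All rounds are successful except with probability
\[
\sum_{j}9e^{-m_j}\le\frac{9p}{20}\sum_{j\ge1}j^{-2}\le p .
\]

\subsection{Bounding the Optimality Gap}

Assume that all rounds are successful. The initial reference has $\Delta(x)=(1-r(x))/H\ge0$, so its deficit is zero. Moreover $24\sum_j\gamma_j\le48\Gamma_0/\kappa\le\Gamma_0\le1/2$. By Lemma \ref{lem:deficit} and induction, $d(U)\le\Gamma_0$ at all times.

Let $\hat v=V^{\hat\pi}/H$ once some policy has been accepted, and let $\hat v=-1$ before that. We claim that after the rounds $J,\dots,j+1$,
\begin{equation}\label{eq:inv}
U_1(s_1)-\hat v\le\Gamma_j .
\end{equation}
For $j=J$ this reads $2\le\Gamma_J$. Suppose that it holds before round $j$, and note that $\Gamma_{j-1}=\Gamma_j-\theta_j=(\kappa-1)\theta_j$. There are two cases.
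\begin{itemize}
\item If $D_1(s_1)\ge\theta_j$, then $\hat\pi$ is unchanged and $U_1(s_1)$ falls by at least $\theta_j$.
\item If $D_1(s_1)<\theta_j$, then Lemma \ref{lem:test} provides a new $\hat\pi$ with $U_1(s_1)-\hat v\le4002\theta_j\le\Gamma_{j-1}$. Subtracting $D\ge0$ from $U$ preserves this.
\end{itemize}
So \eqref{eq:inv} holds for $j-1$ in both cases.

At the end, $U_1(s_1)-\hat v\le\Gamma_0\le1/2$. Since $U_1(s_1)\ge0$, this excludes $\hat v=-1$, so the output is an accepted policy. By \eqref{eq:star},
\[
\frac{V^*-V^{\hat\pi}}H\le U_1(s_1)+d(U)-\hat v\le2\Gamma_0=\frac\epsilon H .
\]

\subsection{Bounding the Constraint Violations}

If all rounds are successful, the output was accepted in some round $j$. Lemma \ref{lem:test} then gives $\rho(\hat\pi)\le\zeta_j\le\delta$.

The remaining claims hold almost surely. By Lemma \ref{lem:block}, the final counters satisfy $\sum_j\nu_j\le M$. A test contains at most $\zeta t_0/2+1\le8m+2$ violating episodes, and a round has at most $2m$ tests. We have $J=O(\iota)$ and $m_j=O(\log(\iota/p))=O(\iota)$, so $\sum_jm_j^2=O(\iota^3)$. Hence at most $M+O(\iota^3)$ episodes are violating.

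\subsection{Bounding the Episodes and the Memory}

Round $j$ has at most $n_{0,j}+64(\nu_j+m_j)/\zeta_j+1$ learning episodes and at most $2m_jt_{0,j}$ test episodes. Therefore
\begin{equation}\label{eq:count}
K\le\sum_jn_{0,j}+O\Big(\sum_j\frac{\nu_j+m_j^2}{\zeta_j}\Big),\qquad\frac1{\zeta_j}\le\frac1\delta+\frac1{\theta_j^2}.
\end{equation}
Put $\beta=1-1/\kappa$ and $\Lambda=\log(eH^2/\epsilon)\ge1$. From \eqref{eq:par},
\[
\frac1{\theta_j}=O\Big(\frac{H\beta^j}\epsilon\Big),\qquad m_j=O(jL),\qquad b_j=O\Big(\frac{j^3HL}\epsilon\Big),\qquad\ell_j\lambda_j=O(j^2L\Lambda^2).
\]
The series $\sum_jj^3\beta^j$ is a universal constant. Hence
\[
\sum_jn_{0,j}=O\Big(H^3SAL\Big(\frac1{\epsilon^2}+\frac{\Lambda^2}\epsilon\Big)\Big)=O\Big(\frac{H^3SAL}{\epsilon^2}+H^3SAL\log^4(eH)\Big),
\]
where we used $2\Lambda^2/\epsilon\le\Lambda^4+\epsilon^{-2}$ and $\Lambda^4=O(\log^4(eH)+\epsilon^{-2})$. Since $\sum_j\nu_j\le M$, the second sum in \eqref{eq:count} is
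\[
O\Big(\frac{M+\iota^3}\delta+\frac{H^2(M+L^2)}{\epsilon^2}\Big).
\]
This proves \eqref{eq:main}. Under \eqref{eq:regime} we have $\log^4(eH)\le\epsilon^{-2}$ and $L\le\iota^3\le HSA$, so the first two terms of \eqref{eq:main} dominate.

Finally, the algorithm keeps a constant number of tables of size at most $M$, together with $\hat\pi$ and at most $2m_J=O(\log(\iota/p))$ drawn policies. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We adapt the construction of \citet{domingues}. Let $d=\lfloor\log_2(S/4)\rfloor$, $H_0=\lfloor H/4\rfloor$ and $H'=\lceil H/2\rceil$. The states are $s_1,z_0,z_1,z_2$ and the nodes of a complete binary tree of depth $d$. These are at most $S/2+3\le S$ states, and any others are unreachable.

At $s_1$, action $1$ moves to the root and the other actions stay, except that at epoch $H_0$ all actions move to the root. At an internal node, action $1$ goes left and the others go right. An \emph{arm} is a reachable triple whose state is a leaf. There are $n=H_02^dA\ge\max\{12,HSA/64\}$ arms. Arm $i$ moves to $z_1$ with probability $\mu_i$, and otherwise to the absorbing state $z_0$. The agent arrives there by epoch $H_0+d+2\le\lfloor H/2\rfloor$. From $z_1$ it moves at epoch $\lfloor H/2\rfloor$, and not before, to the absorbing state $z_2$, where it spends the last $H'$ epochs.

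Each episode thus pulls one arm and reveals one Bernoulli outcome. Any policy induces a distribution on the arms that does not depend on $\mu$. Let $E_i$ be the event that the output gives arm $i$ probability at least $2/3$. These events are disjoint. Let $N_i$ be the number of pulls of arm $i$, so that $\sum_iN_i\le K$.

\medskip\noindent\emph{The reward term.} Let $r=1$ at $z_2$ and $r=0$ elsewhere, and let all constraint functions vanish. Put $\eta=3\epsilon/H'\le1/4$. In instance $0$ all means are $1/2$. Instance $i$ raises $\mu_i$ to $1/2+\eta$. There every other arm loses $3\epsilon$, so $\Pr_i(E_i)\ge1-p$.

By averaging, some $i$ has both $\Pr_0(E_i)\le3/n\le1/2$ and $\E_0N_i\le3K/n$. The binary relative entropy satisfies $\mathrm{kl}(\frac12,\frac12+\eta)\le4\eta^2$. The chain rule and the data processing inequality give
\[
\frac{12K\eta^2}n\ge\mathrm{kl}\big({\Pr}_0(E_i),{\Pr}_i(E_i)\big)\ge\frac12\log\frac1p-\log2\ge\frac14\log\frac1p .
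\]
Hence $K=\Omega(H^3SA\log(1/p)/\epsilon^2)$.

\medskip\noindent\emph{The constraint term.} Let $r=0$. Let every constraint function equal $-1$ at $z_2$ and $0$ elsewhere. In instance $i$, $\mu_i=0$ and all other means are $3\delta$. This instance is feasible, and $\rho(\hat\pi)\le\delta$ forces $E_i$. So $\Pr_i(E_i)\ge1-p$. In instance $0$ all means are $3\delta$. It is infeasible and serves only for comparison. We run the algorithm on it for at most $K$ episodes, extending it arbitrarily to histories on which it is undefined.

Let $t=\lfloor1/(6\delta)\rfloor$. Couple the instances $0$ and $i$ by using the same internal randomness and the same outcome sequences for all arms other than $i$. The first $t$ outcomes of arm $i$ in instance $0$ are all zero with probability $(1-3\delta)^t\ge1/2$, independently of the run on instance $i$. In that case the two runs coincide unless $N_i>t$ in both. Therefore
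\[
{\Pr}_0(E_i)+{\Pr}_0(N_i>t)\ge(1-p)/2\ge15/32 .
\]
Summing over $i$ gives $1+K/(t+1)\ge15n/32$. Since $n\ge12$,
\[
K\ge\frac{(t+1)n}4\ge\frac n{24\delta}=\Omega\Big(\frac{HSA}\delta\Big).
\]
On these instances the left side of \eqref{eq:viol} equals $IH'\rho(\hat\pi)$. Taking $\delta=\epsilon/(IH')\le1/12$ gives $K=\Omega(IH^2SA/\epsilon)$ for that criterion. The budget is at least the larger of the reward and constraint bounds, and so at least half their sum. \qed

\section{Supporting Lemmas from Probability}

Both lemmas are standard. They follow from Ville's inequality, which states that a nonnegative supermartingale starting at $1$ ever reaches $z>0$ with probability at most $1/z$.

\begin{lemma}\label{lem:line}
Let $X_1,X_2,\dots$ be i.i.d.\ with mean $0$, variance $\sigma^2$ and $|X_i|\le1$. For all $t,z>0$,
\[
\Pr\Big(\exists n:\ \sum_{i\le n}X_i\ge z+nt\sigma^2\Big)\le(1+t)^{-z}.
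\]
\end{lemma}
\begin{proof}
Let $u=\log(1+t)$. For $y\le1$ we have $e^{uy}\le1+uy+y^2(e^u-1-u)$. Also $e^u-1-u\le u(e^u-1)=ut$. So $\E e^{uX_i}\le e^{ut\sigma^2}$, and $\exp(u\sum_{i\le n}(X_i-t\sigma^2))$ is a supermartingale. Apply Ville's inequality at level $e^{uz}$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $X_k\in[0,B]$ be an adapted sequence, and let $\E_k$ denote expectation given the past. With probability at least $1-e^{-m}$, simultaneously for all $n$,
\[
\sum_{k\le n}\E_kX_k\le2\sum_{k\le n}X_k+2Bm .
\]
A sequence that ends at a stopping time is covered by extending it with zeros.
\end{lemma}
\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E_ke^{-X_k/B}\le\exp(-\E_kX_k/(2B))$. So $\exp(\sum_{k\le n}(\frac12\E_kX_k-X_k)/B)$ is a supermartingale. Apply Ville's inequality at level $e^m$.
\end{proof}

\end{document}
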